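# Learning from Shared Records under Node Privacy via Priority Lotteries

Claude

*Autonomous unpublished manuscript*

## Abstract

Training records such as emails often belong to several people at once. Node differential privacy protects everything a person takes part in, including whom they shared it with. Ganesh et al. (2025) asked whether this guarantee can be had with roughly the accuracy and efficiency available when the pattern of sharing is public. We answer this question, up to logarithmic factors, for arbitrary learning algorithms and arbitrary hypergraphs of bounded rank, in the model where records with a common user may be dependent. Degrees are unrestricted. First, we show that any algorithm that is private at a constant level on $k$ independent examples can be converted into an $(\varepsilon,\delta)$-node-private algorithm with nearly the same output distribution, on every hypergraph whose fractional matching number exceeds $\widetilde O(k/\varepsilon)$. This threshold is nearly optimal on each hypergraph, for every task at constant $\varepsilon$ and for PAC learning at every $\varepsilon\le1$. Second, we give a polynomial-time conversion that calls the original algorithm once and has threshold $\widetilde O(k/\varepsilon^2)$.

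## 1 Introduction

Much of the data used to train models is created jointly. A message has a sender and recipients, a photograph may show several people, and a document may have several authors. Such a dataset is a hypergraph whose vertices are users and whose edges are examples. The usual way to train privately on it is contribution bounding: keep a subset in which each user appears only a few times, and run a standard private learner on that subset.

The selection step can itself leak information. Removing one user frees capacity for their neighbors, whose newly selected examples displace others, and the effect can travel through the whole hypergraph. Ganesh et al. (2025) therefore adopt *fixed-graph* privacy, which protects the contents of examples and treats the hypergraph as public. They leave open whether similar accuracy and efficiency are possible under *node* privacy, which also protects the hypergraph.

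We select examples by a lottery. A convex program assigns each example a weight, the weights determine random priorities, and examples are admitted in priority order whenever their users are still free. We allow changes to cascade, and show that a private learner can detect very little of the cascade.

We make two contributions. First, we determine how much data node-private learning needs. The fractional matching number $\nu$ plays the role of the sample size, and any learner that is private at a constant level with $k$ independent examples can be simulated once $\nu$ is about $k/\varepsilon$. Converse bounds, which hold even under fixed-graph privacy, show that this is nearly optimal for all tasks at constant $\varepsilon$ and for PAC learning at all $\varepsilon\le 1$. This first conversion is not computationally efficient. Second, we give an efficient black-box conversion that loses one more factor of $1/\varepsilon$. At constant $\varepsilon$ and bounded rank, hiding the hypergraph therefore costs only logarithmic factors in data and polynomial-time preprocessing.

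**Relevant literature:** Node-private algorithms were first developed for graph statistics, using projections and Lipschitz extensions (Blocki et al., 2013; Kasiviswanathan et al., 2013). Raskhodnikova and Smith (2016) stabilize a flow by a strictly convex objective, a device we also use. Closest to our problem are two recent papers. Aden-Ali et al. (2026) introduce distributionally node-stable projections of graphs, and apply them to vector summation and gradient descent on records shared by pairs of users. Bobocea and Smith (2026) develop node-private gradient descent. Our results cover every private learner on hypergraphs, with a guarantee that depends on the matching number and not on a degree bound. To our knowledge, no such reduction was known for examples with three or more users. Our statistical model is that of Wang et al. (2017), who prove non-private concentration bounds with $\nu$ as the effective sample size.

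Another line of work converts one stability guarantee into another when each record has a single owner. It includes propose-test-release (Dwork and Lei, 2009), the reduction from user-level to example-level privacy of Ghazi et al. (2023), and the reductions through replicability of Bun et al. (2023). Our first mechanism takes a pointwise infimum of output probabilities over datasets, as in the extension lemma of Borgs et al. (2018). It randomizes the number of users that may change, much as Kothari et al. (2022) randomize an outlier rate. Lee et al. (2026) optimize random priorities ahead of a fixed service rule in waitlist experiments, and our Lemma 7 is an analogue of their bound on one unit's influence on the allocation.

## 2 Basic setup and priority lottery

A dataset $D$ is a collection of at most $N$ examples. Each example $e$ has a content $x_e\in\mathcal X$ and a nonempty set of at most $r$ users, which we also denote by $e$. Different examples may have the same users. We write $H$ for the hypergraph obtained by forgetting the contents. The bounds $N$ and $r$ are public, and we set
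$$L\equiv1+\ln(rN),\qquad \Gamma\equiv rL .$$
The content space $\mathcal X$ and the output space $\mathcal O$ are countable. Throughout, $\varepsilon,\delta\in(0,1]$, and $C,c$ denote positive absolute constants that may change between appearances.

Two distributions are *$(\varepsilon,\delta)$-close* if each gives every event at most $\exp(\varepsilon)$ times the other's probability, plus $\delta$. Two datasets are adjacent if one results from the other by deleting all examples of one user, and $\operatorname{dist}$ is the induced path distance. A mechanism is *$(\varepsilon,\delta)$-node-private* if its outputs on adjacent datasets are $(\varepsilon,\delta)$-close. An algorithm $A:\mathcal X^k\to\mathcal O$ is *example-private* if the same holds when one input is replaced. We write $A(P^k)$ for its output distribution on $k$ independent draws from $P$.

Privacy is required for all datasets. Accuracy is measured on networked samples (Wang et al., 2017). In a *networked sample on $H$ with law $P$*, the hypergraph is fixed, and there are independent latent variables $Z_u$ for users and $Z_e$ for examples. Each $x_e$ is some function of $Z_e$ and $(Z_u)_{u\in e}$, and has law $P$. Independent contents are a special case. The mechanism knows neither $P$ nor these functions.

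The *fractional matching number* is
$$\nu(H)\equiv\max\Big\{\sum_e m_e:\ m\ge0,\ \sum_{e\ni u}m_e\le1\text{ for all }u\Big\}.$$
It changes by at most one between adjacent datasets. It also limits contribution bounding: keeping at most $b$ examples per user retains at most $b\,\nu(H)$ examples, and groups of size $b$ must then be protected.

For a vector $y$ indexed by users, write $y(e)\equiv\sum_{u\in e}y_u$. Let $y$ minimize
$$\Psi_H(y)\equiv\sum_e\exp\{-y(e)\}+\tfrac12\|y\|_2^2, \tag{1}$$
and define the weights $w_e\equiv\exp\{-y(e)\}$, with total $W\equiv\sum_ew_e$.

**Lemma 1.** *For every user $u$, $y_u=\sum_{e\ni u}w_e\in[0,L]$. Hence $w_e\le1$, and the examples meeting any set of at most $r$ users have total weight at most $\Gamma$. Moreover, $W\ge\nu(H)/(2r)$.*

The *priority lottery* gives example $e$ an independent exponential arrival time with rate $w_e$. It scans the examples in order of arrival and admits each one that shares no user with those already admitted. Equivalently, the $i$th admitted example $e_i$ is drawn with probability proportional to $w_e$ among the examples disjoint from $e_1,\dots,e_{i-1}$. Define
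$$p_D(o)\equiv\Pr\{\text{at least $k$ examples are admitted and }A(x_{e_1},\dots,x_{e_k})=o\}.$$
The lottery ignores contents and admits disjoint examples. On a networked sample, the inputs it passes to $A$ are therefore exactly independent draws from $P$.

## 3 How much data does node privacy require?

We begin with a limit on what any mechanism can do.

**Theorem 1.** *Let $M$ be $(\varepsilon,\delta)$-node-private and let $H$ be any hypergraph. There is a $(2\varepsilon,4\delta)$-example-private algorithm with at most $r\nu(H)$ inputs such that, for every $P$, its output on independent draws from $P$ is distributed as the output of $M$ on some networked sample on $H$ with law $P$.*

The proof changes only contents, so it also applies under fixed-graph privacy. Thus $H$ is worth at most $r\nu(H)$ independent examples, even when it is public.

**The mechanism:** For an integer $j\ge0$, let
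$$c_D^j(o)\equiv\inf\{p_{D'}(o):\operatorname{dist}(D,D')\le j\}.$$
This is the part of the output distribution shared by all datasets within distance $j$. Set $R\equiv2\lceil\ln(2/\delta)/\varepsilon\rceil$. The mechanism $M_A$ draws $j\in\{0,\dots,R\}$ with probability
$$\rho_j\propto\exp(-\varepsilon|j-R/2|). \tag{2}$$
It then outputs each $o\in\mathcal O$ with probability $c^j_D(o)$, and abstains with the remaining probability.

**Lemma 2.** *For every algorithm $A$, the mechanism $M_A$ is $(\varepsilon,\delta)$-node-private.*

Our main result is that this mechanism rarely abstains when $A$ is example-private.

**Theorem 2 (Universal reduction).** *Let $A$ be $(1,\delta_0)$-example-private with $k$ inputs. On every networked sample with law $P$, on every nonempty hypergraph $H$, the mechanism $M_A$ outputs each $o\in\mathcal O$ with at most its probability under $A(P^k)$, and*
$$\Pr(M_A\text{ abstains})\le2k\delta_0+C\,\Gamma^{7/2}\,\frac{k\ln(2/\delta)}{\varepsilon\,\nu(H)} .$$
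*In particular, the right side bounds the total variation distance between the output of $M_A$ and $A(P^k)$.*

Because the conclusion concerns the whole output distribution, every statistical guarantee of $A$ carries over. No loss function or convexity is involved. The final $\delta$ may also be far smaller than $\delta_0$, which only needs to be small compared with $1/k$. Even for $r=1$, the theorem therefore improves both privacy parameters with a sample size nearly linear in $k$. The route through replicability is quadratic in $k$ (Bun et al., 2023).

The difficulty is that $c_D^R(o)$ allows the neighboring dataset to be chosen after seeing both the contents and the output. Ignoring factors of $\Gamma$, changing $R$ users moves the normalized weights by at most $R/\nu$ in squared Hellinger distance. This bounds their total variation only by $\sqrt{R/\nu}$, which is too weak.

We use two further facts. Up to a small remainder, every possible change in the weights is a combination of at most $rN$ fixed directions, with coefficients of total size about $R$. Also, given the output and the other admitted examples, the posterior law of one admitted example differs from its prior by a bounded, centered random factor, apart from mass $\delta_0$. This factor is nearly orthogonal to all the fixed directions at once. Each of the $k$ draws then costs about $R/\nu$, simultaneously for all datasets within distance $R$.

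**Optimality:** At $\varepsilon=1/2$, Theorems 1 and 2 match for every statistical task, up to powers of $\Gamma$ and a factor $\ln(2/\delta)$, provided that a small constant is added to the failure probability and $\delta$ is small compared with $1/k$. For PAC learning, the dependence on $\varepsilon$ is also necessary.

Fix a concept class. An *$(\alpha,\beta)$-learner* returns, for every realizable $P$, a hypothesis of error at most $\alpha$ with probability at least $1-\beta$. A learner *on $H$* must do so for every networked sample on $H$. Let $k^*(\alpha,\beta,\delta_0)$ be the least sample size of a $(1,\delta_0)$-example-private $(\alpha,\beta)$-learner.

**Corollary 1 (PAC learning).** *The following hold for every concept class and every $H$.*

*(a) Let $k=k^*(\alpha,\beta,\delta_0)$ and suppose $4k\delta_0\le\beta$. If $\nu(H)\ge C\Gamma^{7/2}k\ln(2/\delta)/(\beta\varepsilon)$, there is an $(\varepsilon,\delta)$-node-private $(\alpha,2\beta)$-learner on $H$. The same learner works for all such $H$.*

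*(b) If there is an $(\varepsilon,\delta)$-node-private $(\alpha,\beta)$-learner on $H$ with $\delta\le\alpha\varepsilon$, then*
$$\nu(H)\ge\frac{k^*(8\alpha/\beta,\,2\beta,\,2\delta/\varepsilon)-1/\alpha-1}{7r\varepsilon}.$$

## 4 How can the reduction be made efficient?

The infimum in $c_D^j$ ranges over a very large family of datasets. We can avoid it at the price of another factor of $1/\varepsilon$. Set
$$m\equiv12rk,\qquad \nu_0\equiv Cr\Gamma^2k\ln(2/\delta)/\varepsilon^2,$$
with $C$ sufficiently large. The mechanism $M'_A$ has three steps.

1. Draw $j$ from (2) with parameters $(\varepsilon/2,\delta/2)$. Abstain unless $\nu(H)\ge\nu_0+1+j$.
2. Draw $m$ examples independently from $w/W$. Call a draw *clean* if it shares no user with any earlier draw. List the contents of the first $m/2$ clean draws, padding with a fixed default content if there are too few.
3. Run $A$ on $k$ entries of the list, sampled uniformly without replacement.

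**Theorem 3 (Efficient reduction).** *If $A$ is $(1,\delta_0)$-example-private with $k$ inputs, then $M'_A$ is $(\varepsilon,\delta+\delta_0)$-node-private. On every networked sample with law $P$ and $\nu(H)\ge2\nu_0$, its output is within total variation distance $2^{-12k}$ of $A(P^k)$.*

The mechanism solves one linear program and one strongly convex program, both depending only on $H$, and then calls $A$ once. Appendix A gives the computational details.

The privacy proof divides the change in the sampling distribution into two parts. Small relative changes are hidden by the randomness of sampling. Large relative changes affect little probability mass, and are hidden by the privacy of $A$.

## 5 Conclusion

For networked examples of bounded rank, the fractional matching number governs private learning whether or not the hypergraph is public. At constant $\varepsilon$, this holds for every task, up to logarithmic factors, through an efficient reduction. For PAC learning it holds at every $\varepsilon\le1$.

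Some questions remain. We do not know whether the threshold $k/\varepsilon$ can be reached efficiently. For small $\varepsilon$, our bounds do not match on tasks whose example-private sample complexity is much smaller than $k/\varepsilon$. Our converse uses dependence between examples with a common user, and better accuracy may be possible when contents are known to be independent. We have not optimized the powers of $r$ and $L$.

## A Optimization details

The objective (1) is $1$-strongly convex. By Lemma 1, its minimizer lies in the box with coordinates in $[0,L]$. On this box, its Hessian has operator norm at most $1+r|H|$, where $|H|$ is the number of examples. Projected gradient descent therefore converges linearly, and approximates $w/W$ within total variation $\zeta$ in time polynomial in $r$, $|H|$, $L$ and $\ln(1/\zeta)$.

Using this approximation changes the output distribution of $M_A'$ by at most $m\zeta$ on every dataset. It adds at most $m\zeta$ to the error in Theorem 3, and at most $4m\zeta$ to the additive privacy parameter. Both can be made exponentially small. The proofs use exact weights.

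## B Proofs

### B.1 Proof of Lemma 1

Setting the gradient of (1) to zero gives $y_u=\sum_{e\ni u}w_e\ge0$. Hence $w_e\le1$ and $y_u\le N\exp(-y_u)$, which implies $y_u\le\max\{1,\ln N\}\le L$. Summing over at most $r$ users gives the bound $\Gamma$.

Every example has a user, so $y(e)\ge w_e=\exp\{-y(e)\}$. This forces $y(e)\ge1/2$. For an optimal fractional matching $(m_e)$,
$$\nu(H)/2\le\sum_em_e\,y(e)\le\sum_uy_u\le rW.\qquad\square$$

### B.2 Proof of Theorem 1

The users of a maximal matching form a set $U$ that meets every example, and $|U|\le r\nu(H)$. Assign each example $e$ to a user $u(e)\in e\cap U$. Given inputs $(z_u)_{u\in U}$, set $x_e=z_{u(e)}$ and run $M$. Independent inputs from $P$ produce a networked sample with law $P$.

Replacing $z_u$ changes only examples that contain $u$, so the two datasets agree once $u$ is deleted. Applying node privacy twice gives parameters $(2\varepsilon,(1+\exp(\varepsilon))\delta)$. $\square$

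### B.3 Proof of Lemma 2

For adjacent $D,D'$, the triangle inequality gives $c_D^{j+1}\le c_{D'}^j$ and $c_{D'}^{j+1}\le c_D^j$. Consecutive probabilities in (2) differ by a factor of at most $\exp(\varepsilon)$, and $\rho_0=\rho_R\le\delta/2$. For $S\subseteq\mathcal O$,
$$\sum_j\rho_jc_D^j(S)\le\rho_0+\sum_{j\ge1}\rho_jc_{D'}^{j-1}(S)\le\frac\delta2+\exp(\varepsilon)\sum_j\rho_jc_{D'}^j(S).$$
For abstention,
$$\sum_j\rho_j\{1-c_D^j(\mathcal O)\}\le\rho_R+\sum_{j<R}\rho_j\{1-c_{D'}^{j+1}(\mathcal O)\}\le\frac\delta2+\exp(\varepsilon)\sum_j\rho_j\{1-c_{D'}^j(\mathcal O)\}.$$
Adding the two inequalities covers events that include abstention. $\square$

### B.4 Proof of Theorem 2

We need two lemmas. The first describes how the weights respond when users change. The second is an elementary inequality.

Suppose $\operatorname{dist}(D,D')\le R$ with $R\ge1$. Then there is a set $J$ of at most $R$ users whose deletion makes the two datasets equal. Let $G$ be the common remainder. Let $E^-$ and $E^+$ be the examples of $D$ and of $D'$, respectively, that meet $J$, and regard these two sets as disjoint. Extend the weights $w$ of $D$ and $w'$ of $D'$ by zero to $G\cup E^-\cup E^+$. By Lemma 1,
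$$w(E^-)\le RL,\qquad w'(E^+)\le RL. \tag{3}$$
Put $\Delta\equiv RrL^2$, and note that $\Delta\ge\Gamma\ge1$.

**Lemma 3.** *(a) $\sum_e(\sqrt{w_e}-\sqrt{w'_e})^2\le3\Delta$.*

*(b) There is a set $\mathcal K\subset\mathbb R^H$ of at most $rN+1$ vectors, depending only on $H$, with the following properties. It contains the constant vector $1/(2\sqrt W)$, and each $\kappa\in\mathcal K$ satisfies $\sum_ew_e\kappa_e^2\le1/4$. With*
$$\|a\|_*\equiv\max_{\kappa\in\mathcal K}\Big|\sum_{e\in H}w_e\kappa_ea_e\Big|,$$
*every such $D'$ and every $a\in\mathbb R^H$ satisfy*
$$\Big|\sum_{e\in H}(w'_e-w_e)a_e\Big|\le4\Delta\|a\|_\infty+5r\Delta\|a\|_* .$$

*Proof.* Let $h=y'-y$ be the difference of the two minimizers, each extended by zero to absent users. Lemma 1 gives $h_u=\sum_{e\ni u}(w'_e-w_e)$ and $|h(e)|\le\Gamma$. Therefore
$$0\le\|h\|_2^2=\sum_e(w'_e-w_e)h(e).$$
On $G$ we have $h(e)=\ln(w_e/w'_e)$. Separating these terms and using (3),
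$$\sum_{e\in G}(w_e-w'_e)\ln(w_e/w'_e)\le\Gamma\{w(E^-)+w'(E^+)\}\le2\Delta. \tag{4}$$
Part (a) follows from (3), (4), and the inequality $(a-b)\ln(a/b)\ge4(\sqrt a-\sqrt b)^2$.

For (b), define $s_e\equiv w'_e-w_e+w_eh(e)$ for $e\in H$. On $G$,
$$s_e=w_e\{\exp(-h(e))-1+h(e)\}\ge0,$$
$$(w_e-w'_e)h(e)-s_e=w'_e\{\exp(h(e))-1-h(e)\}\ge0.$$
Thus $\sum_{e\in G}|s_e|\le2\Delta$ by (4). On $E^-$ we have $|s_e|\le2\Gamma w_e$. Together these give $\|s\|_1\le4\Delta$.

Now restrict all vectors to the users and examples of $H$. Let $B$ be the user-by-example incidence matrix and let $\Omega=\operatorname{diag}(w)$. Define $b_u=\sum_{e\in E^+,\,e\ni u}w'_e$, so that $\|b\|_1\le rRL\le\Delta$. We have
$$w'-w=s-\Omega B^\top h,\qquad h=B(w'-w)+b.$$
Hence $h=T(Bs+b)$, where $T\equiv(I+B\Omega B^\top)^{-1}$. It follows that
$$\langle a,w'-w\rangle=\langle a,s\rangle-\langle TB\Omega a,\,Bs+b\rangle,\qquad\|Bs+b\|_1\le5r\Delta.$$
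Coordinate $u$ of $TB\Omega a$ equals $\sum_ew_e\kappa^u_ea_e$, where $\kappa^u$ is column $u$ of $B^\top T$. Moreover,
$$\sum_ew_e(\kappa^u_e)^2=(TB\Omega B^\top T)_{uu}\le\sup_{\lambda\ge0}\frac{\lambda}{(1+\lambda)^2}=\frac14.$$
Take $\mathcal K$ to consist of the vectors $\kappa^u$ and the stated constant vector. $\square$

Let $\varphi(z)\equiv2z^2/(1+z^2)$ and $q(t)\equiv\min\{t^2,|t|\}$. Note that $\varphi(1)=1$, and that $0\le\varphi(z)\le\min\{z,2\}$ for $z\ge0$.

**Lemma 4.** *For every $z\ge0$ there is $\theta(z)\in[0,1]$ such that, for all $t\ge-1$,*
$$\varphi(z(1+t))-\varphi(z)\ge\theta(z)\,t-18q(t).$$

*Proof.* Let $s=z^2/(1+z^2)$, $u=2t+t^2$ and $\theta(z)=4s(1-s)$. Since $1+u\ge0$ and $1+su>0$,
$$\varphi(z(1+t))=\frac{2s(1+u)}{1+su}\ge2s(1+u)(1-su)=\varphi(z)+2s(1-s)u-2s^2u^2.$$
For $|t|\le1$, use $u\ge2t$ and $u^2\le9t^2$. For $t>1$, the left side of the claim is nonnegative and the right side is negative. $\square$

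*Proof of Theorem 2.* We have $c_D^j\le p_D$, and the admitted contents are independent draws from $P$. This proves the first claim. Since $c_D^j\ge c_D^R$, it remains to bound $1-\mathbb E\,c_D^R(\mathcal O)$.

We may assume $W\ge100k\Delta$. Otherwise, by Lemma 1, the claimed bound exceeds one when $C$ is large enough. Lemma 3(a) then shows that every $D'$ within distance $R$ has total weight at least $(\sqrt W-\sqrt{3\Delta})^2\ge2W/3$. In either dataset, excluding the examples that meet $k$ given examples removes weight at most $k\Gamma\le W/100$. Thus neither lottery runs out of examples, and all normalizing constants below are at least $W/2$.

*Step 1: Change of measure.* Let $\mathbb P$ be the joint law of the contents $x$, the admitted sequence $\mathbf e=(e_1,\dots,e_k)$, and the output $o$ of $A$. For the moment, fix $x$, $o$, and a dataset $D'$ within distance $R$ of $D=(H,x)$.

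Given $e_1,\dots,e_{i-1}$, let $F_i$ be the examples of $H$ disjoint from them, and let $W_i=w(F_i)$. Let $W'_i$ be the $w'$-weight of the examples of $D'$ disjoint from them. For $e\in F_i$, define
$$\pi_i(e)\equiv\frac{w_e}{W_i},\qquad t_i(e)\equiv\frac{w'_e/W'_i}{w_e/W_i}-1.$$
Put $Y_i\equiv\prod_{j\le i}\{1+t_j(e_j)\}$, with $Y_0=1$. In computing $p_{D'}(o)$, keep only the sequences that lie in $G$. Their contents agree in the two datasets, and $Y_k=0$ on all other sequences in $H$. Hence
$$\mathbb P(x)\,p_{D'}(o)\ge\sum_{\mathbf e}\mathbb P(x,\mathbf e,o)\,Y_k\ge\mathbb P(x,o)+\sum_{i=1}^k\sum_{\mathbf e}\mathbb P(x,\mathbf e,o)\{\varphi(Y_i)-\varphi(Y_{i-1})\}. \tag{5}$$

*Step 2: Bounds for one draw.* For every history, every $D'$, and every vector $a$ supported on $F_i$, we claim that
$$\Big|\sum_e\pi_i(e)t_i(e)\Big|\le\frac{2\Delta}W,\qquad\sum_e\pi_i(e)\,q(t_i(e))\le\frac{C\Delta}W, \tag{6}$$
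$$\Big|\sum_e\pi_i(e)t_i(e)a_e\Big|\le\frac{Cr\Delta}W\big(\|a\|_\infty+\|a\|_*\big). \tag{7}$$

The first sum in (6) has absolute value at most $w'(E^+)/W'_i$, so (3) applies.

For the second, use $q(t)\le6(\sqrt{1+t}-1)^2$ and the general inequality
$$\Big\|\frac v{\|v\|_2}-\frac{v'}{\|v'\|_2}\Big\|_2\le\frac{2\|v-v'\|_2}{\|v\|_2}. \tag{8}$$
Take $v$ and $v'$ to be $\sqrt w$ and $\sqrt{w'}$ restricted to the examples disjoint from the history. Lemma 3(a) bounds the sum by $72\Delta/W_i$.

The sum in (7) equals
$$\frac{\langle w'-w,a\rangle}{W'_i}+\Big(\frac1{W'_i}-\frac1{W_i}\Big)\langle w,a\rangle.$$
Lemma 3(b) controls the first term. Lemma 3(a) gives $|\sqrt{W'_i}-\sqrt{W_i}|\le\sqrt{3\Delta}$, and hence $|1/W'_i-1/W_i|\le C\sqrt\Delta\,W^{-3/2}$. The constant vector in $\mathcal K$ gives $|\langle w,a\rangle|\le2\sqrt W\|a\|_*$. This proves (7).

*Step 3: Leaving out one draw.* Fix $i$, and define a law $\mathbb Q_i$ on $(x,\mathbf e_{-i},o)$ as follows. Draw $x$ as before. Independently, admit $k-1$ examples by the lottery on $H$, and label them $e_1,\dots,e_{i-1},e_{i+1},\dots,e_k$. Run $A$ on their contents, with a fresh draw $X\sim P$ in position $i$.

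For $e\in F_i$ and $j>i$, let $\gamma_j(e)$ be the $\mathbb Q_i$-probability that $e_j$ meets $e$, given the preceding draws. Then $\gamma_j(e)\le2\Gamma/W\le1/(50k)$. Define
$$\Lambda_e^{(l)}\equiv\prod_{j=i+1}^l\frac{\mathbf 1\{e_j\cap e=\emptyset\}}{1-\gamma_j(e)},\qquad\Lambda_e\equiv\Lambda_e^{(k)}.$$
These products lie in $[0,2]$. Inserting $e$ at position $i$ conditions each later draw to avoid $e$. Therefore
$$\mathbb P(x,\mathbf e_{-i},e_i=e)=\mathbb Q_i(x,\mathbf e_{-i})\,\pi_i(e)\Lambda_e .$$

With the other inputs fixed, let $A_z(o)$ be the probability of output $o$ when input $i$ is $z$, and let $\bar A(o)=\mathbb E_XA_X(o)$. Averaging the privacy inequality over $X$ gives $A_z(S)\le3\bar A(S)+\delta_0$ for every $z$ and $S$. Consequently $\sum_o\min\{A_z(o),3\bar A(o)\}\ge1-\delta_0$. When $\bar A(o)>0$, define
$$\psi(z)\equiv\min\{A_z(o)/\bar A(o),\,3\},\qquad\bar\psi\equiv\mathbb E_X\psi(X)\in[0,1].$$
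The measure
$$\mathbb P_i^\circ(x,\mathbf e_{-i},e_i=e,o)\equiv\mathbb Q_i(x,\mathbf e_{-i},o)\,\pi_i(e)\Lambda_e\psi(x_e),$$
taken to be zero when $\bar A(o)=0$, satisfies $\mathbb P_i^\circ\le\mathbb P$ and has total mass at least $1-\delta_0$.

For $e\in F_i$, decompose
$$\Lambda_e\psi(x_e)=\bar\psi+\bar\psi\,a_e+a'_e,\qquad a_e\equiv\Lambda_e-1,\quad a'_e\equiv\Lambda_e\{\psi(x_e)-\bar\psi\},$$
and set $a$ and $a'$ to zero outside $F_i$. We have $0\le\Lambda_e\psi(x_e)\le6$, $\|a\|_\infty\le1$ and $\|a'\|_\infty\le6$. Since $Y_{i-1}$ does not depend on $e_i$, Lemma 4 together with (6) and (7) gives
$$\sum_{e\in F_i}\pi_i(e)\Lambda_e\psi(x_e)\Big[\varphi\big(Y_{i-1}\{1+t_i(e)\}\big)-\varphi(Y_{i-1})\Big]\ge-\xi_i,$$
where
$$\xi_i\equiv\frac{Cr\Delta}W\big(1+\|a\|_*+\|a'\|_*\big).$$
On the remaining measure $\mathbb P-\mathbb P_i^\circ$, the increment of $\varphi$ is at least $-2$. The $i$th term of the last sum in (5) is therefore at least
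$$-2(\mathbb P-\mathbb P_i^\circ)(x,o)-\sum_{\mathbf e_{-i}}\mathbb Q_i(x,\mathbf e_{-i},o)\,\xi_i.$$
This expression does not depend on $D'$. We may thus take the infimum over $D'$ in (5) separately for each $(x,o)$, and then sum over $(x,o)$. The result is
$$1-\mathbb E\,c_D^R(\mathcal O)\le2k\delta_0+\sum_{i=1}^k\mathbb E_{\mathbb Q_i}\xi_i. \tag{9}$$

*Step 4: Concentration.* We work under $\mathbb Q_i$. Fix $\kappa\in\mathcal K$ and $\lambda=\pm1/(2\sqrt\Gamma)$.

First consider $S\equiv\sum_ew_e\kappa_ea_e$, conditionally on $e_1,\dots,e_{i-1}$. For $j>i$ and an example $f$, define
$$g_j(f)\equiv\sum_{e\in F_i:\ e\cap f\ne\emptyset}w_e\kappa_e\frac{\Lambda_e^{(j-1)}}{1-\gamma_j(e)}.$$
Telescoping the products $\Lambda_e^{(j)}$ gives $S=-\sum_{j>i}\{g_j(e_j)-\mathbb E_jg_j(e_j)\}$, where $\mathbb E_j$ conditions on the draws preceding $e_j$. The fractions in $g_j$ lie in $[0,2]$. By Cauchy–Schwarz and Lemma 1,
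$$g_j(f)^2\le4\Gamma\sum_{e:\ e\cap f\ne\emptyset}w_e\kappa_e^2\le\Gamma,$$
$$\mathbb E_jg_j(e_j)^2\le\frac{8\Gamma}W\sum_ew_e\kappa_e^2\sum_{f:\ f\cap e\ne\emptyset}w_f\le\frac{2\Gamma^2}W.$$
The martingale increments are thus bounded by $2\sqrt\Gamma$, and each has conditional variance at most $2\Gamma^2/W\le\Gamma/k$. Applying $\exp(z)\le1+z+z^2$, valid for $|z|\le1$, to each increment gives $\mathbb E\exp(\lambda S)\le\exp(1/4)$.

Next consider $S'\equiv\sum_ew_e\kappa_ea'_e$. Condition on $\mathbf e_{-i}$, on the latent variables of these examples and their users, and on $o$. This fixes $\Lambda$, $\psi$ and $\bar\psi$. The other latent variables keep their product law, because under $\mathbb Q_i$ the output does not depend on them. Only examples disjoint from all of $\mathbf e_{-i}$ contribute to $S'$. Their contents still have law $P$, so $S'$ has conditional mean zero.

Changing $Z_u$ changes $S'$ by at most $6\sum_{e\ni u}w_e|\kappa_e|$, and changing $Z_e$ changes it by at most $6w_e|\kappa_e|$. By Cauchy–Schwarz and Lemma 1, the squares of these bounds sum to at most
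$$36(rL+1)\sum_ew_e\kappa_e^2\le18\Gamma.$$
A centered function of independent variables with bounded differences $d_l$ has moment generating function at most $\exp(\lambda^2\sum_ld_l^2/8)$ (McDiarmid, 1989). Hence $\mathbb E\exp(\lambda S')\le\exp(1)$.

Summing over $\kappa\in\mathcal K$ and both signs of $\lambda$, and applying Jensen's inequality, we obtain
$$\max\big\{\mathbb E\|a\|_*,\ \mathbb E\|a'\|_*\big\}\le2\sqrt\Gamma\,\{1+\ln(2rN+2)\}\le C\sqrt\Gamma\,L.$$
Substituting into (9), and using $\Delta=RrL^2$ and $W\ge\nu(H)/(2r)$, yields
$$1-\mathbb E\,c_D^R(\mathcal O)\le2k\delta_0+\frac{CkR\,\Gamma^{7/2}}{\nu(H)}.$$
The theorem follows because $R\le C\ln(2/\delta)/\varepsilon$. $\square$

### B.5 Proof of Corollary 1

We use a version of the coupling lemma of Karwa and Vadhan (2018).

**Lemma 5.** *Let $A'$ be $(\varepsilon',\delta')$-example-private with $m$ inputs, and let $P,P'$ have total variation distance at most $p$. Then $A'(P^m)$ and $A'(P'^m)$ are $(a,\exp(a)mp\delta')$-close, where $a=mp\{\exp(\varepsilon')-1\}$.*

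*Proof.* Change the law of one input at a time. Let $f(z)$ be the probability of a fixed output event when that input equals $z$. Privacy gives $\sup f\le\exp(\varepsilon')\inf f+\delta'$. Therefore
$$\mathbb E_Pf-\mathbb E_{P'}f\le p(\sup f-\inf f)\le p\{\exp(\varepsilon')-1\}\mathbb E_{P'}f+p\delta'.$$
Iterating $m$ times proves one direction, and the other is symmetric. $\square$

*Proof of Corollary 1.* Part (a) follows from Theorem 2, since the abstention probability is at most $\beta$.

For (b), treat abstention as a hypothesis that errs everywhere. Theorem 1 gives a $(2\varepsilon,4\delta)$-example-private $(\alpha,\beta)$-learner with $\tau\le r\nu(H)$ inputs. Set $k=\lceil7\varepsilon r\nu(H)+1/\alpha\rceil$. Given a sample $S$ of size $k$, run this learner on $\tau$ independent draws from the empirical distribution of $S$, and call the result $h$.

Replacing one point of $S$ moves its empirical distribution by at most $1/k$. Since $\exp(2\varepsilon)-1\le7\varepsilon$, Lemma 5 shows that the new algorithm is $(1,2\delta/\varepsilon)$-example-private. If $S$ is drawn from a realizable $P$, its empirical distribution is realizable, so $\operatorname{err}_S(h)\le\alpha$ with probability at least $1-\beta$.

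Let $z\sim P$ be fresh, and let $S^i$ be $S$ with its $i$th point replaced by $z$. Apply the privacy inequality for $S$ and $S^i$ to the event that $h$ errs on $z$ and $\operatorname{err}_S(h)\le\alpha$. This event implies $\operatorname{err}_{S^i}(h)\le\alpha+1/k\le2\alpha$. Averaging over $S$, $z$ and $i$ gives
$$\mathbb E\big[\operatorname{err}_P(h)\mathbf 1\{\operatorname{err}_S(h)\le\alpha\}\big]\le3\,\mathbb E\big[\operatorname{err}_S(h)\mathbf 1\{\operatorname{err}_S(h)\le2\alpha\}\big]+2\delta/\varepsilon\le8\alpha.$$
By Markov's inequality, $\Pr\{\operatorname{err}_P(h)>8\alpha/\beta\}\le2\beta$. Thus $k^*(8\alpha/\beta,2\beta,2\delta/\varepsilon)\le k$, which rearranges to (b). $\square$

### B.6 Proof of Theorem 3

We first show that a private algorithm is insensitive to small Hellinger changes in its input distribution. We then bound the influence of one draw on the selection rule.

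**Lemma 6.** *Let $A'$ be $(1,\delta_0)$-example-private with $m$ inputs. If distributions $\pi,\pi'$ satisfy*
$$d\equiv\sum_e\big(\sqrt{\pi_e}-\sqrt{\pi'_e}\big)^2\le\frac{c\,\varepsilon^2}{m\ln(2/\delta)}$$
*for a sufficiently small absolute constant $c$, then $A'(\pi^m)$ and $A'(\pi'^m)$ are $(\varepsilon,\delta+\delta_0)$-close.*

*Proof.* Let $\bar\pi=(\pi+\pi')/2$ and write $\pi=\bar\pi(1+t)$. Under $\bar\pi$, we have $\mathbb Et=0$ and $\mathbb Et^2\le d$. Set
$$\lambda=8\ln(12/\delta)/\varepsilon,\qquad\eta=1/(8\lambda).$$
Obtain $t^\circ$ by clipping $t$ to $[-\eta,\eta]$ and subtracting the mean. Then $|t^\circ|\le2\eta$, $\mathbb E(t^\circ)^2\le d$, and $\mathbb E|t-t^\circ|\le2d/\eta$. Hence $\pi^\circ\equiv\bar\pi(1+t^\circ)$ is a distribution within total variation $8\lambda d$ of $\pi$. Since $m\lambda d\le Cc\,\varepsilon$, Lemma 5 shows that $A'(\pi^m)$ and $A'((\pi^\circ)^m)$ are $(\varepsilon/4,\delta_0/12)$-close when $c$ is small.

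For $|s|\le2\lambda$ and $|z|\le2\eta$, Taylor's theorem gives $(1+z)^s\le1+sz+C\lambda^2z^2$. The likelihood ratio $Y$ of $(\pi^\circ)^m$ to $\bar\pi^m$ therefore satisfies
$$\mathbb E_{\bar\pi^m}Y^s\le\exp(Cm\lambda^2d)\le12/\delta$$
when $c$ is small. Markov's inequality with $s=\lambda+1$ and $s=-\lambda$ bounds both
$$\Pr_{(\pi^\circ)^m}(\ln Y>\varepsilon/4)\quad\text{and}\quad\Pr_{\bar\pi^m}(\ln Y<-\varepsilon/4)$$
by $(12/\delta)\exp(-\lambda\varepsilon/4)=\delta/12$. These two product distributions are thus $(\varepsilon/4,\delta/12)$-close, and so are their images under $A'$.

The same two comparisons connect $\pi'$ to $\bar\pi$. Chaining all four proves the claim, since $4\exp(3/4)<12$. $\square$

**Lemma 7.** *View Steps 2 and 3 of $M'_A$ as an algorithm whose inputs are the $m$ draws, including their users and contents. This algorithm is $(1,\delta_0)$-example-private.*

*Proof.* Replace one draw $f$ by $f'$. Any other draw that ceases to be clean must meet $f'$. Clean draws are pairwise disjoint, so there are at most $r$ such draws. Symmetrically, at most $r$ other draws become clean.

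Append $m/2$ default entries to each sequence of clean draws. Each resulting sequence is obtained from a common sequence by at most $r+1$ insertions. Their first $m/2$ entries therefore differ, up to order, in at most $r+1$ places.

Running a $(1,\delta_0)$-example-private algorithm on a fraction $p$ of a list, sampled uniformly without replacement, is $(\ln\{1+p(\exp(1)-1)\},\,p\delta_0)$-example-private (Balle et al., 2018). The first parameter is at most $2p$. Here $p=1/(6r)$, so $(r+1)p\le1/3$. Applying the guarantee $r+1$ times gives parameters at most $(2/3,\exp(2/3)\delta_0/3)$. $\square$

*Proof of Theorem 3.* Let $D,D'$ be adjacent. Their fractional matching numbers differ by at most one. Passing Step 1 with $j$ on one dataset therefore implies passing with $j-1$ on the other, and failing with $j$ implies failing with $j+1$. The calculation in Lemma 2 shows that Step 1 is $(\varepsilon/2,\delta/2)$-node-private.

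If either fractional matching number is below $\nu_0$, the mechanism always abstains on both datasets. Otherwise, apply Lemma 3(a) with $R=1$, inequality (8), and Lemma 1 to get
$$\sum_e\Big(\sqrt{w_e/W}-\sqrt{w'_e/W'}\Big)^2\le\frac{12rL^2}W\le\frac{24\Gamma^2}{\nu_0},$$
where $W'$ is the total weight of $D'$. By Lemmas 6 and 7 and the choice of $\nu_0$, the outputs of the remaining steps are $(\varepsilon/2,\delta/2+\delta_0)$-close. Basic composition proves privacy.

Now suppose $\nu(H)\ge2\nu_0$. Step 1 always passes, because $1+j\le\nu_0$. Given the earlier draws, each draw fails to be clean with probability at most $m\Gamma/W\le1/16$. A union bound over sets of $m/2$ draws shows that padding is needed with probability at most
$$2^m\,16^{-m/2}=2^{-m}\le2^{-12k}.$$
Otherwise, $A$ receives the contents of $k$ disjoint examples selected without reference to contents. These are independent draws from $P$. $\square$
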